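\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\KS}{C}
\DeclareMathOperator{\KA}{KA}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\rate}{rate}
\newcommand{\cnd}{\mskip 1mu | \mskip 1mu}
\newcommand{\dgam}{d_{\mathrm{gam}}}
\newcommand{\daut}{d_{\mathrm{aut}}}
\newcommand{\dsup}{d_{\mathrm{sup}}}
\newcommand{\dapr}{d_{\mathrm{apr}}}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Conditional finite-state dimensions:\\ a short proof of equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional finite-state dimension of a bit sequence measures how unpredictable it is for an observer with finite memory who reads a second sequence in parallel, with bounded look-ahead. Nandakumar, Pulari and S (2023) showed that this dimension, and its strong version, can be defined either by block entropies or by gambling. Shen (2024) added three more equivalent definitions, based on automatic complexity, superadditive complexity measures and finite-state a priori complexity.

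In this note we give a short proof that all five definitions agree. The main observation is that block entropy, minimized over the position of the block boundaries, is itself a superadditive complexity measure, once a polynomial factor is allowed in the calibration condition. So one sorting argument turns each of the five definitions into a fixed conditional distribution on blocks, which all the others can use. The proof treats both dimensions, and both aligned and non-aligned blocks, at once. It relies only on the inequalities of Gibbs and Kraft.
\end{abstract}

\section{Introduction}

We begin with an informal description of the result and of the step that makes its known proofs long.

\subsection{Frequencies, gambling and oracles}

How much information per bit does a sequence $\alpha$ carry for an observer with finite memory? One may compute the entropy of its block frequencies, compress it by an automaton, or let an automaton bet on its bits. The answers agree, as shown in the work of Ziv and Lempel~\cite{zl}, Feder~\cite{feder}, Dai, Lathrop, Lutz and Mayordomo~\cite{dllm}, and others~\cite{bhv,ahlm}. There are two resulting numbers: the \emph{finite-state dimension}, if the observer has to do well on infinitely many prefixes, and the \emph{strong finite-state dimension}, if all long prefixes count. Normal sequences are exactly the sequences of dimension~$1$.

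Nandakumar, Pulari and S~\cite{nps} gave the observer a second sequence $\beta$ as an oracle, and proved that the entropy and gambling definitions still agree. Shen~\cite{shen}, building on his work with Kozachinskiy~\cite{ks}, simplified their proof and extended the list to five definitions. This extended theorem is the one we prove.

\subsection{One automaton for all prefixes}

The hard direction goes from small entropy to a good automaton. Block frequencies may oscillate, so different prefixes call for different codes, while a single automaton has to serve them all. For the ordinary dimension one may pass to a convergent subsequence of frequencies, as is done in~\cite{akhil} for the unconditional case. This is not enough for the strong dimension.

Both~\cite{nps} and~\cite{shen} therefore construct a finite family of codes or distributions that contains a good one for all possible frequencies. The resulting gamblers then have to be merged into one, by the multi-account theorem of~\cite{dllm} or by redistributing their capital periodically. In~\cite{shen} there is also a block-doubling argument that removes the rounding overhead, a continuity argument that accompanies it, and a separate estimate for non-aligned blocks.

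\subsection{What follows}

We avoid all these steps by making the hard direction a special case of the easy one. The easy direction extracts a block code from a superadditive function (Lemma~\ref{lem:table}). We observe that block entropy is a function of this kind (Lemma~\ref{lem:entropy}). It remains to implement \emph{one fixed} block code by a gambler and by a decoder, and this is routine.

The ingredients are known. Superadditivity as the main tool, and the way to obtain it by leaving the initial state free, come from~\cite{ks,shen}. Lemma~\ref{lem:table} is an explicit form of the lower bound argument of these papers, which already tolerates a logarithmic error per block; coding an object by its rank is classical (see, e.g.,~\cite{elias}). Lemma~\ref{lem:entropy} combines the concavity of entropy with the standard count of empirical distributions from universal coding~\cite{shtarkov,ct}. The block gambler is that of~\cite{nps}, and the decoder is a version of the one in~\cite{shen}. Our contribution is the arrangement, in which Lemma~\ref{lem:entropy} replaces the constructions listed above.

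Section~\ref{sec:def} gives the definitions and the statement, and Section~\ref{sec:proof} contains the entire proof.

\section{Formal definitions}\label{sec:def}

The definitions are those of~\cite{shen}. Fix two bit sequences $\alpha=a_1a_2\ldots$ and $\beta=b_1b_2\ldots$, and denote their $n$-bit prefixes by $\alpha_n$ and $\beta_n$. Logarithms are binary, $-\log 0=+\infty$, and $\min\varnothing=+\infty$. The two arguments of a complexity function are always bit strings of equal length.

To treat both dimensions together, we write
\[
\rate f(n)=\liminf_n \frac{f(n)}{n}
\qquad\text{or}\qquad
\rate f(n)=\limsup_n \frac{f(n)}{n},
\]
and keep the same choice throughout. With the first choice each definition below gives $\dim(\alpha\cnd\beta)$; with the second it gives the strong dimension $\Dim(\alpha\cnd\beta)$.

\subsection{Block frequencies}

Given a list of $N$ pairs of $k$-bit strings, pick an entry uniformly at random and take the conditional entropy of its first component given the second. Apply this to the pairs $(a_i\ldots a_{i+k-1},\,b_i\ldots b_{i+k-1})$. For $i=1,k+1,\ldots,(N-1)k+1$ (aligned blocks) we denote the result by $H_{k,N}$, and for $i=1,2,\ldots,N$ (non-aligned blocks) by $H'_{k,N}$. Let $h_k$ and $h'_k$ be the lower (respectively, upper) limits of $H_{k,N}/k$ and $H'_{k,N}/k$ as $N\to\infty$. The dimension is defined as $\lim_k h_k$, or as $\lim_k h'_k$.

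\subsection{Finite-state gamblers}

A gambler $G$ has a look-ahead constant $c\ge0$ and finitely many states, one of them initial. In round $i$, the current state, the bit $a_{i-1}$ (say $a_0=0$) and the bits $b_i\ldots b_{i+c}$ determine the next state and two non-negative rationals with sum~$1$. These are the fractions of the capital staked on $a_i=0$ and on $a_i=1$. The correct stake is doubled and the other one is lost.

Let $m_G(n)$ be the capital after $n$ rounds, with $m_G(0)=1$. The \emph{loss} $\ell_G(n)=n-\log m_G(n)$ is minus the logarithm of the product of the fractions staked on the correct bits. Put
\[
\dgam=\inf_G\,\rate \ell_G(n).
\]
In other words, $\dgam$ is $1-\sup_G\limsup_n(\log m_G(n))/n$ for the dimension, and the same expression with $\liminf$ for the strong dimension.

\subsection{Automatic complexity}

Take a finite directed graph in which each edge carries at most one pair of bits $(a,b)$ and at most one \emph{description bit}. Along a path the pairs spell two strings $A$ and $B$ of equal length, and the description bits spell a string $P$. Let $D$ be the set of triples $(A,B,P)$ spelled by all paths, with arbitrary endpoints. It is an \emph{automatic description mode} if the number of $A$ with $(A,B,P)\in D$ is bounded by a constant independent of $B$ and $P$. For such $D$ put $\KS_D(A\cnd B)=\min\{|P|:(A,B,P)\in D\}$, and let
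\[
\daut=\inf_D\,\rate\KS_D(\alpha_n\cnd\beta_n).
\]

\subsection{Superadditive complexity measures}

A function $K$ is \emph{superadditive} if
\[
K(A_1A_2\cnd B_1B_2)\ge K(A_1\cnd B_1)+K(A_2\cnd B_2)
\]
whenever $|A_1|=|B_1|$ and $|A_2|=|B_2|$. It is \emph{calibrated} if there is a constant $\gamma$ such that, for all $B$ and all real $t$, at most $\gamma2^t$ strings $A$ satisfy $K(A\cnd B)\le t$. A \emph{superadditive complexity measure} is a function with finite non-negative values that has both properties. Taking the infimum over these functions, put
\[
\dsup=\inf_K\,\rate K(\alpha_n\cnd\beta_n).
\]

\subsection{Finite-state a priori complexity}

A \emph{process} $M$ has finitely many states. At each step it reads an input bit and emits a random output bit. The output probabilities are rational and depend on the state and the input bit; the next state depends on the state and both bits. Let $m_{M,s}(A\cnd B)$ be the probability of output $A$ on input $B$ when $M$ starts in state~$s$. Put $\KA_M(A\cnd B)=-\log\max_s m_{M,s}(A\cnd B)$ and
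\[
\dapr=\inf_{M,\;c\ge0}\,\rate\KA_M(\alpha_n\cnd b_{1+c}\ldots b_{n+c}).
\]

\subsection{Main result}

\begin{theorem}[Nandakumar, Pulari, S~\cite{nps}; Shen~\cite{shen}]
For all bit sequences $\alpha$ and $\beta$, both for the dimension and for the strong dimension, the limits $\lim_k h_k$ and $\lim_k h'_k$ exist, and
\[
\lim_k h_k=\inf_k h_k=\lim_k h'_k=\inf_k h'_k=\dgam=\daut=\dsup=\dapr.
\]
\end{theorem}

\section{Proofs}\label{sec:proof}

We use two textbook facts~\cite{ct}. \emph{Gibbs' inequality}: for a distribution $\pi$ on a finite set, the minimum of $-\sum_x\pi(x)\log q(x)$ over distributions $q$ is attained at $q=\pi$. \emph{Kraft's inequality}: if finitely many positive integers $l_x$ satisfy $\sum_x2^{-l_x}\le1$, then they are the codeword lengths of a binary prefix-free code.

Call a function $F(A\cnd B)$ with values in $[0,+\infty]$ \emph{admissible} if it is superadditive and, for some polynomial $p\ge1$,
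\begin{equation}\label{eq:count}
\#\{A: F(A\cnd B)\le t\}\le p(|B|)\,2^t\qquad\text{for all $B$ and all real $t$}.
\end{equation}
We show that every quantity in the theorem is equal to
\[
d=\inf_{F\text{ admissible}}\rate F(\alpha_n\cnd\beta_n).
\]
Note that $0\le d\le 1$, since $F(A\cnd B)=|A|$ is admissible.

\subsection{From superadditivity to a distribution on blocks}

A \emph{$k$-table} $Q$ assigns to each $k$-bit string $Y$ a probability distribution $Q(\cdot\cnd Y)$ on $k$-bit strings. For strings $A,B$ of length $n$ and a residue $r$ modulo $k$, let
\[
L_{Q,r}(A\cnd B)=\sum_{\substack{1\le i\le n-k+1\\ i\equiv r\ (\mathrm{mod}\ k)}}-\log Q(A[i]\cnd B[i]),
\]
where $A[i]$ and $B[i]$ are the $k$-bit blocks that start at position $i$. The blocks in this sum are disjoint and cover all but fewer than $2k$ positions.

\begin{lemma}\label{lem:table}
For every admissible $F$ there are numbers $\delta_k\to0$ and $k$-tables $Q_k$ with positive rational entries such that
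\[
L_{Q_k,r}(A\cnd B)\le F(A\cnd B)+\delta_k|A|\qquad\text{for all $k,r,A,B$}.
\]
\end{lemma}

\begin{proof}
For each $k$-bit string $Y$, sort the $k$-bit strings $X$ in non-decreasing order of $F(X\cnd Y)$. Give the $j$th string the probability $Q_k(X\cnd Y)=1/(jZ)$, where $Z=\sum_{j=1}^{2^k}1/j\le k+1$. By~\eqref{eq:count} this string satisfies $j\le p(k)2^{F(X\cnd Y)}$, so
\[
-\log Q_k(X\cnd Y)\le F(X\cnd Y)+\log\bigl((k+1)p(k)\bigr).
\]
Add these inequalities over the blocks that appear in $L_{Q_k,r}(A\cnd B)$. There are at most $|A|/k$ blocks, and their $F$-values sum to at most $F(A\cnd B)$, because $F$ is superadditive and non-negative. So $\delta_k=\frac1k\log((k+1)p(k))$ works.
\end{proof}

\subsection{Block frequencies, aligned and non-aligned}

Consider a list of $N$ pairs $(X_i,Y_i)$ of $k$-bit strings. By Gibbs' inequality, applied to each value of $Y$ separately, the sum $\sum_i-\log Q(X_i\cnd Y_i)$ is minimal for the \emph{empirical} table
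\[
Q(X\cnd Y)=\frac{\#\{i:X_i=X,\ Y_i=Y\}}{\#\{i:Y_i=Y\}}
\]
(we take the uniform distribution if $Y$ does not occur). The minimum is $N$ times the conditional entropy of the list. A prefix of length $n\ge k$ contains $\lfloor n/k\rfloor$ aligned blocks and $n-k+1$ non-aligned ones, and the entropies are at most $k$. Hence
\begin{equation}\label{eq:entropy}
h_k=\rate\,\min_Q L_{Q,1}(\alpha_n\cnd\beta_n),\qquad
h'_k=\rate\,\min_Q\frac1k\sum_{r=1}^k L_{Q,r}(\alpha_n\cnd\beta_n),
\end{equation}
where $Q$ ranges over all $k$-tables.

\begin{lemma}\label{lem:entropy}
For every $k$ the function $E_k(A\cnd B)=\min_{Q,r}L_{Q,r}(A\cnd B)$, where the minimum is over all $k$-tables and all residues modulo $k$, is admissible.
\end{lemma}

\begin{proof}
Omitting the block that crosses the cut, if there is one, we get
\[
L_{Q,r}(A_1A_2\cnd B_1B_2)\ge L_{Q,r}(A_1\cnd B_1)+L_{Q,\,r-|A_1|}(A_2\cnd B_2).
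\]
The right-hand side is at least $E_k(A_1\cnd B_1)+E_k(A_2\cnd B_2)$, so $E_k$ is superadditive.

Now fix $B$ of length $n$. An empirical table is determined by $4^k$ counts between $0$ and $n$. So the minimum may be taken over a set of at most $k(n+1)^{4^k}$ pairs $(Q,r)$, the same for all $A$. For each pair we have
\[
\sum_{A}2^{-L_{Q,r}(A\cnd B)}\le 2^{2k},
\]
since summing over a block gives the factor $1$, and summing over an uncovered bit gives the factor $2$. Therefore at most $4^k2^t$ strings $A$ satisfy $L_{Q,r}(A\cnd B)\le t$. This gives~\eqref{eq:count} with $p(n)=k\,4^k(n+1)^{4^k}$, a polynomial in $n$.
\end{proof}

For every $k$ and every admissible $F$, the two lemmas and~\eqref{eq:entropy} give
\[
d\le\rate E_k(\alpha_n\cnd\beta_n)\le h_k\le\rate F(\alpha_n\cnd\beta_n)+\delta_k.
\]
Letting $k\to\infty$ and then taking the infimum over $F$, we get $d\le\inf_k h_k\le\limsup_k h_k\le d$. So $\lim_k h_k=\inf_k h_k=d$. The same chain holds for $h'_k$, because an average over $r$ lies between the minimum and the maximum.

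\begin{remark}
This is where the problem of oscillating frequencies disappears. Apply Lemma~\ref{lem:table} to $F=E_k$ with a much larger block size $T$. On each $T$-bit block, the resulting table does as well as the $k$-table best suited to that block, up to $O(\log T)$ bits for fixed $k$. So it is nearly as good as the best $k$-table on every prefix, although it does not depend on $\alpha$ and $\beta$.
\end{remark}

\subsection{Gambling and finite-state a priori complexity}\label{subsec:gambling}

We prove that $d\le\dapr\le\dgam\le d$.

\emph{A process gives an admissible function.} Fix $M$ and $c$. For a $c$-bit string $W$, let $B^W$ be $BW$ with its first $c$ bits deleted, and put
\[
F(A\cnd B)=\min_W\KA_M(A\cnd B^W)=-\log\max_{s,W}m_{M,s}(A\cnd B^W).
\]
For each of the finitely many pairs $(s,W)$, at most $2^t$ strings $A$ have probability at least $2^{-t}$. So $F$ is calibrated. Further, $(B_1B_2)^W=B_1^VB_2^W$, where $V$ consists of the first $c$ bits of $B_2W$. Hence
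\begin{equation}\label{eq:cut}
m_{M,s}(A_1A_2\cnd(B_1B_2)^W)\le m_{M,s}(A_1\cnd B_1^V)\cdot\max_{s'}m_{M,s'}(A_2\cnd B_2^W),
\end{equation}
and $F$ is superadditive. The choice $W=b_{n+1}\ldots b_{n+c}$ shows that $F(\alpha_n\cnd\beta_n)\le\KA_M(\alpha_n\cnd b_{1+c}\ldots b_{n+c})$. Thus $d\le\dapr$.

\emph{A gambler gives a process.} Let $G$ have look-ahead $c$. Before step $i$, the process $M$ stores the state of $G$, its own previous output bit, and $b_i\ldots b_{i+c-1}$. It reads $b_{i+c}$, uses the gambler's two fractions as output probabilities, and updates what it stores. From the appropriate initial state, on input $b_{1+c}\ldots b_{n+c}$, it emits $\alpha_n$ with probability $2^{-\ell_G(n)}$. Thus $\dapr\le\dgam$.

\emph{A table gives a gambler.} Take an admissible $F$ and the table $Q=Q_k$ from Lemma~\ref{lem:table}. For $|U|\le k$, write $Q(U\cnd Y)$ for the total probability of the $k$-bit extensions of $U$. The gambler has look-ahead $k-1$, so at the start of each aligned block she sees the whole oracle block $Y$. She remembers $Y$ and the part $U$ of the current block of $\alpha$ revealed so far, and stakes the rational fraction $Q(Ua\cnd Y)/Q(U\cnd Y)$ on the bit $a$. This needs only finite memory.

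The product of these fractions telescopes. So a complete block $X$ adds $-\log Q(X\cnd Y)$ to the loss, and the last incomplete block adds $O(1)$, as $Q$ is positive. Hence, for fixed $k$,
\[
\ell_G(n)\le L_{Q,1}(\alpha_n\cnd\beta_n)+O(1)\le F(\alpha_n\cnd\beta_n)+\delta_kn+O(1).
\]
Since $k$ and $F$ are arbitrary, $\dgam\le d$.

\subsection{Automatic complexity and superadditive measures}

\emph{A description mode gives an admissible function.} A path that spells $A_1A_2$ and $B_1B_2$ can be cut into a path for $A_1,B_1$ and a path for $A_2,B_2$, and each description bit goes to exactly one of them. So $\KS_D$ is superadditive. It is calibrated, because there are fewer than $2^{t+1}$ descriptions of length at most $t$, and for a given $B$ each describes $O(1)$ strings. Thus $d\le\daut$. Also $d\le\dsup$, since superadditive complexity measures are admissible by definition.

\emph{A table gives a description mode.} Again take an admissible $F$ and $Q=Q_k$. For each $Y$, Kraft's inequality provides a prefix-free code in which $X$ has a codeword of length $\lceil-\log Q(X\cnd Y)\rceil$. Our graph consists of $4^k$ cycles, one for each pair $(X,Y)$, that share a vertex $o$ and are otherwise disjoint. Starting from $o$, the first $k$ edges of the cycle carry only the bit pairs of $(X,Y)$. The remaining edges carry only description bits, and spell the codeword of $X$ in the code for $Y$.

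Let us check that this graph defines a description mode $D$. Only finitely many paths avoid $o$. Every other path consists of a head (up to the first visit to $o$), some complete cycles, and a tail (after the last visit). There are finitely many possible heads and tails. Once they are chosen, $B$ and $P$ determine the cycles one after another: the next $k$ bits of $B$ give $Y$, and at most one codeword of the code for $Y$ is a prefix of the unread part of $P$. So each pair $B,P$ admits $O(1)$ strings $A$.

Any $A,B$ of equal length can be spelled by starting at $o$ and following the cycles of their aligned blocks. The last incomplete block needs no description bits. Rounding costs at most one bit per complete block, so
\[
\KS_D(A\cnd B)\le L_{Q,1}(A\cnd B)+|A|/k\le F(A\cnd B)+(\delta_k+1/k)\,|A|.
\]
The first inequality shows that this $\KS_D$ is finite everywhere, so it is also a superadditive complexity measure. Since $k$ and $F$ are arbitrary, we get both $\daut\le d$ and $\dsup\le d$. The theorem is proved.\qed

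\section*{Final remarks}

\textbf{Variations}. Two wider models are mentioned in~\cite{shen}. Widening a class can only decrease the infimum, so it is enough to check that $d$ remains a lower bound.

\begin{itemize}
\item A process may choose its next state at random. Inequality~\eqref{eq:cut} still holds, and the first step of Section~\ref{subsec:gambling} is unchanged.

\item The initial capital may be divided among finitely many gamblers with separate accounts. Give them a common look-ahead $c$, and let $M$ be the disjoint union of their processes. The total capital is a weighted average of the values $m_G(n)$, so the corresponding loss is at least $\KA_M(\alpha_n\cnd b_{1+c}\ldots b_{n+c})$.
\end{itemize}

\textbf{Questions}. Our gambler needs look-ahead $k-1$ and may lose $\delta_k$ bits per round. So the argument does not address the questions raised in~\cite{shen} about conditional normality without look-ahead, or about a stricter normality that also forbids slow growth of the capital.

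\end{document}
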